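\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\def\eps{\varepsilon}
\def\heps{\hat{\varepsilon}}
\def\hnu{\hat{\nu}}
\def\sA{\mathcal{A}}
\def\sF{\mathcal{F}}
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\sd{\mathbin{\triangle}}
\DeclareMathOperator{\Bias}{Bias}
\DeclareMathOperator{\RMS}{RMS}
\DeclareMathOperator{\gap}{gap}

\title{The Cost of Bias Reduction in\\ Generalized Resubstitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A generalized resubstitution estimator builds a probability measure from $n$ training points and uses it to estimate the error of whichever classifier is trained. We determine the worst-case cost of reducing the bias of plain resubstitution in this way, when one measure has to serve $M$ known rules of penalized empirical risk minimization. The rules use the 0--1 loss, have penalties of at most $n/2$ errors, and have VC dimension at most a fixed $V$. For two classes and large $M$ and $n$, we exhibit $M$ such rules for which every measure that removes a fixed fraction of the worst-case bias, however small, has worst-case root mean-square (RMS) error of order at least $M/\sqrt n$. For plain resubstitution the order is $1/\sqrt n$. Conversely, for any $M$ such rules, with $M$ up to a small multiple of $\sqrt n$, a reweighting of the training points brings the bias below any prescribed multiple of $1/\sqrt n$, under every distribution, with RMS error $O(M/\sqrt n)$. The constants depend on $V$ and on the bias level. It follows that bias $o(1/\sqrt n)$ and vanishing RMS error can be attained together for every such family if and only if $M=o(\sqrt n)$. At a smaller bias level, the lower bound extends to all estimators that see only the sample and the trained classifier.
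\end{abstract}

\section{Introduction}

The error rate reported for a classifier is almost always an estimate. When labeled data are scarce, it has to be computed from the points that were used for training. The simplest such estimate is resubstitution, the fraction of training points that are misclassified. It tends to be optimistically biased, and many alternatives have been designed, among them the posterior-probability \cite{LP}, bolstered \cite{BD} and Bayesian \cite{DD} error estimators.

Ghane and Braga-Neto \cite{GB} observed that these alternatives have a common form, which they named \emph{generalized resubstitution}: a probability measure is built from the training data, and the error of the trained classifier is computed under it. For two classes, they proved that the estimator is consistent and asymptotically unbiased if the classification rule has finite VC dimension and the measure approaches the standard empirical measure uniformly. Plain resubstitution already has both properties, so this does not tell us how much bias a better measure can remove, or at what cost. We study these questions when one measure is used for several classification rules. This happens in the synthetic experiments of \cite{GB}, and whenever one measure is used to compare values of a regularization parameter.

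To be precise, let $S_n=(Z_1,\ldots,Z_n)$ be an i.i.d.\ sample from a distribution $\nu$ on $\RR^d\times\{0,\ldots,c-1\}$, with standard empirical measure $\nu_n$. We identify a classifier $\psi$ with its misclassification event $\{(x,y):\psi(x)\ne y\}$, so that a classification rule $\Psi$ maps samples to events. A \emph{generalized empirical measure} $\hnu_n$ is any probability measure that is a measurable function of $S_n$. The true error and its estimate are
\[
  \eps_n=\nu(\Psi(S_n)),\qquad \heps_n=\hnu_n(\Psi(S_n)).
\]
We consider families of $M$ rules that minimize the number of training errors plus a penalty of at most $n/2$, over classes of VC dimension at most a fixed $V$. The measure may be designed with full knowledge of the family, but it must be the same for all its members.

Our main result is that the worst-case cost of bias reduction is linear in $M$. For two-class penalized histogram rules with $V$ cells, plain resubstitution has bias at most $(1+o(1))\sqrt{V/(2\pi n)}$ and root mean-square (RMS) error at most $\frac12\sqrt{V/n}$. For large $M$ and $n$, Theorem~\ref{thm-lower} gives $M$ such rules for which any fixed improvement of the constant $\sqrt{V/(2\pi)}$ forces a worst-case RMS error of order $M/\sqrt n$. Nothing is assumed about the form of the measure. Theorem~\ref{thm-upper} attains this order for every family, as long as $M$ is at most a small multiple of $\sqrt n$, with bias below any prescribed multiple of $1/\sqrt n$. Its case $M=1$ shows that each rule alone can be corrected with RMS error $O(1/\sqrt n)$, so the factor $M$ is due to sharing the measure. Beyond a constant multiple of $\sqrt n$ rules, the improvement is impossible in the worst case at any RMS error.

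The closest earlier work is of two kinds. For a single target with no unbiased estimator, it is known that the variance can be forced to diverge as the bias tends to zero \cite{DS,HP}; general lower bounds on the bias-variance trade-off are developed in \cite{DSH}. Here the bias level is fixed, and the growth comes from the number of rules. In learning theory, Gastpar, Nachum, Shafer and Weinberger \cite{GNSW} showed that estimators that see only the sample and the classifier can be forced to make errors of constant size when $n\le V/2$. Feldman et al.\ \cite{FKRTT,FKMT} study the mean squared error attainable for one known rule, and obtain $O(q^{3/4}/n)$ for every rule on a domain of $q\le n$ points. These results concern accuracy alone. For fixed $V$ and large $n$, plain resubstitution already has the optimal order of accuracy for all rules at once, and the obstruction found here appears only when the bias is also constrained. We know of no earlier bounds on this trade-off in terms of the number of rules.

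\section{Definitions and a General Lower Bound}

We write $A(z)$ for the indicator that $z\in A$. The three standard inequalities that we use are stated in the Appendix.

A \emph{penalized empirical risk minimization (ERM) rule} for sample size $n$ consists of a finite or countable list $\sA$ of misclassification events and a penalty $r:\sA\to\ZZ\cap[0,n/2]$. Given any finite sequence $T$ of labeled points, it returns the first member $\Psi(T)$ of the list that minimizes the score
\[
  s_T(A)=\sum_{z\in T}A(z)+r(A).
\]
The \emph{dimension} of the rule is the VC dimension of $\sA$. Ordinary ERM is the case $r=0$. Countability and integrality ensure that a measurable minimizer exists. For a finite list, real penalties reduce to integer ones by taking integer parts and sorting the list by fractional parts.

For a finite family $\sF$ of rules, define
\[
  \Bias(\hnu_n,\sF)=\max_{\Psi\in\sF}\sup_\nu\big|E[\heps_n-\eps_n]\big|,\qquad
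  \RMS(\hnu_n,\sF)=\max_{\Psi\in\sF}\sup_\nu\sqrt{E[(\heps_n-\eps_n)^2]}.
\]
Randomized measures need no separate treatment. Replacing $\hnu_n$ by its conditional mean given $S_n$ preserves the bias and does not increase the mean absolute or RMS error.

The lower bound uses very simple rules. Let $c=2$, write the labels as $\pm1$, and partition $\RR^d$ into $V$ slabs $D_1,\ldots,D_V$ with nonempty interior. For $g\in\{\pm1\}^V$, let $A_g$ be the misclassification event of the classifier that predicts $g_k$ on $D_k$. Every probability measure $\lambda$ satisfies
\begin{equation}\label{eq-linear}
  \lambda(A_g)=\frac12-\frac12\sum_{k=1}^V g_k\,b_k(\lambda),\qquad
  b_k(\lambda)=\lambda(D_k\times\{1\})-\lambda(D_k\times\{-1\}).
\end{equation}
Let $N_k=n\,b_k(\nu_n)$ be the sum of the training labels in $D_k$. A \emph{penalized histogram rule} sets $g_k=1$ if and only if $N_k\ge t_k$, where each threshold $t_k$ is either $\pm\infty$ or an integer with $|t_k|\le n/(2V)$. With finite thresholds, this is majority voting with pseudo-counts. If all thresholds are infinite, the rule is constant.

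These are penalized ERM rules of dimension at most $V$. To see this, list lexicographically the $g$ allowed by the infinite thresholds, with $1$ before $-1$, and take $r(A_g)=\frac12\sum(g_kt_k+|t_k|)$, where the sum is over the finite thresholds.

Put $\beta_V=\sqrt{V/(2\pi)}$. By \eqref{eq-linear}, the deviation of plain resubstitution is at most $\frac1{2n}\sum_k|N_k-EN_k|$. The variances of the $N_k$ sum to at most $n$. Hence \eqref{eq-A3} and the Cauchy--Schwarz inequality give, for any family $\sF$ of penalized histogram rules,
\begin{equation}\label{eq-plain}
  \Bias(\nu_n,\sF)\le\frac{\beta_V}{\sqrt n}+\frac Vn,\qquad
  \RMS(\nu_n,\sF)\le\frac12\sqrt{\frac Vn}.
\end{equation}

To bound the cost of improving on $\beta_V$, we draw the distribution and the rule together at random. We arrange that, given the sample, each prediction $g_k$ is within $O(1/M)$ of a fair coin. A correction to the measure then helps and hurts almost equally often, so it must be about $M$ times larger than the bias that it removes. The wide local prior in the proof is the usual device of local asymptotic minimax theory \cite[Ch.~8]{vdV}, and the random rounding is the dithering of quantization theory \cite{GS}.

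\begin{theorem}\label{thm-lower}
Let $c=2$, $V\ge1$ and $0<\beta<\beta_V$. There are $a>0$, $M_0$ and $n_0$, depending only on $V$ and $\beta$, with the following property. For all $M\ge M_0$ and $n\ge n_0$, there is a family $\sF$ of at most $M$ penalized histogram rules on $V$ cells, including the constant ones, such that every generalized empirical measure with
\begin{equation}\label{eq-hyp}
  E[\eps_n-\heps_n]\le\frac{\beta}{\sqrt n}\quad\text{for all $\Psi\in\sF$ and all $\nu$}
\end{equation}
satisfies
\[
  E|\heps_n-\eps_n|\ge\frac{aM}{\sqrt n}\quad\text{for some $\Psi\in\sF$ and some $\nu$.}
\]
In particular, no generalized empirical measure satisfies \eqref{eq-hyp} if $M>\sqrt n/a$.
\end{theorem}

\begin{proof}
Let $\gamma=(\beta_V-\beta)/5$. Fix $w\ge9$ and $0<h<1$ such that
\begin{equation}\label{eq-wh}
  \beta_V\,(1-e^{-w/2})(1-3/\sqrt w)-h\sqrt V\ \ge\ \beta_V-\gamma .
\end{equation}
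Put $\ell=\lfloor (M-2^V)/(2w/h+2)^V\rfloor$, and take $M_0$ so large that
\begin{equation}\label{eq-ell}
  \gamma\ell\ge (w+1)\sqrt V .
\end{equation}
Below, $o(\cdot)$ and $O(\cdot)$ refer to $n\to\infty$. They may depend on $V$ and $w$, but are uniform in $\ell$, in $\hnu_n$, and in the parameter $u$ introduced next.

\medskip\noindent\emph{The distributions.}
Let $\theta=\sqrt{V/n}$, and let $\mu_k$ be the uniform distribution on a ball in $D_k$. For $u\in[-w,w]^V$, define
\[
  \nu^u(dx\times\{y\})=\sum_{k=1}^V\frac{e^{\theta u_ky}}{2V\Lambda(u)}\,\mu_k(dx),\qquad
  \Lambda(u)=\frac1V\sum_{k=1}^V\cosh(\theta u_k).
\]
Draw $U$ with density proportional to $\Lambda(u)^ne^{-|u|^2/2}$ on $[-w,w]^V$, and then draw $S_n$ from $\nu^U$. With $W_k=\theta N_k$, the likelihood is proportional to $\Lambda(u)^{-n}\exp(\sum_k u_kW_k)$. The powers of $\Lambda$ cancel in the posterior. Thus, given $S_n$, the coordinate $U_k$ has exactly the law $P_{W_k}$, where $P_x$ denotes $N(x,1)$ conditioned on $[-w,w]$.

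Since $\Lambda(u)^n\to e^{|u|^2/2}$ uniformly on the cube, the law of $U$ tends to the uniform law in total variation. Moreover,
\begin{equation}\label{eq-b}
  b_k(\nu^u)=\frac{\sinh(\theta u_k)}{V\Lambda(u)}=\frac\theta V\,(u_k+o(1)),\qquad
  \sum_k|b_k(\nu^u)|\le\theta w,
\end{equation}
where the inequality uses $|\sinh x|\le|x|\cosh x$. Each cell has probability $1/V+o(1)$. Therefore, given $U=u$, the variable $W_k$ has mean $u_k+o(1)$ and variance $1+o(1)$.

\medskip\noindent\emph{The rules.}
Let $J$ be uniform on $\{0,\ldots,\ell-1\}$ and independent of $(U,S_n)$. Let $Q_k$ be the largest point of the grid $h(\ZZ+J/\ell)$ that does not exceed $U_k$. The same $J$ is used for all coordinates, so the vector $Q$ takes at most $\ell(2w/h+2)^V$ values.

Let $\xi$ be uniform on $[0,1]$ and independent of everything else. Let $m(x)$ be the median of $U'-h\xi$, where $U'$ has law $P_x$. This variable has a positive density on $(-w-h,w)$, so its median is unique and $|m(x)|\le w+1$. The laws $P_x$ have monotone likelihood ratio, so $m$ is nondecreasing. Put $n'=\lfloor n/(2V)\rfloor$, let $\bar N_k$ be $N_k$ clipped to $[-n',n']$, and write $m_k=m(\theta\bar N_k)$. Define the rule $\Psi_Q$ by
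\[
  g_k=1\quad\Longleftrightarrow\quad m_k\ge Q_k .
\]
For each value of $Q$, this is a penalized histogram rule. Let $\sF$ consist of these rules and the $2^V$ constant rules, so that $|\sF|\le M$.

\medskip\noindent\emph{The predictions are almost fair coins.}
Given $(U,S_n)$, the variable $Q_k$ is uniform on the $\ell$ points of $(h/\ell)\ZZ$ in $(U_k-h,U_k]$. Its conditional distribution function is therefore within $1/\ell$ of that of $U_k-h\xi$. On the event $|N_k|\le n'$, we have $m_k=m(W_k)$, so $P(U_k-h\xi\le m_k\mid S_n)=1/2$ and $|E[g_k\mid S_n]|\le2/\ell$. The complementary event has probability at most $EW_k^2/(\theta n')^2=O(1/n)$. Hence, for every bounded function $\phi$ of the sample,
\begin{equation}\label{eq-coin}
  \big|E[g_k\,\phi(S_n)]\big|\le\frac2\ell\,E|\phi(S_n)|+O(1/n)\sup|\phi| .
\end{equation}

\medskip\noindent\emph{The true error is above one half.}
If $|x|\le w-\sqrt w$, the density of $P_x$ is at least that of $N(x,1)$ on $[x-\sqrt w,x+\sqrt w]$. By symmetry of this interval, the mean distance under $P_x$ from any fixed point is at least
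\[
  \int_{-\sqrt w}^{\sqrt w}|z|\,\frac{e^{-z^2/2}}{\sqrt{2\pi}}\,dz=\sqrt{2/\pi}\,(1-e^{-w/2}).
\]
Also,
\[
  P(|W_k|>w-\sqrt w)\le P(|U_k|>w-2\sqrt w)+P(|W_k-U_k|>\sqrt w)\le\frac2{\sqrt w}+\frac1w+o(1).
\]
Conditioning on $S_n$ now gives
\[
  E|m_k-U_k|\ge\sqrt{2/\pi}\,(1-e^{-w/2})(1-3/\sqrt w)-o(1).
\]
Since $g_k(m_k-Q_k)=|m_k-Q_k|$ and $|Q_k-U_k|\le h$, we have
\[
  -g_kU_k\ \ge\ |m_k-U_k|-2h-g_km_k .
\]
By \eqref{eq-coin}, $|E[g_km_k]|\le2(w+1)/\ell+o(1)$. Together with \eqref{eq-wh}, \eqref{eq-ell} and \eqref{eq-b}, these bounds yield
\begin{equation}\label{eq-true}
  -\frac12\sum_kE[g_k\,b_k(\nu^U)]\ \ge\ \frac{\beta_V-2\gamma-o(1)}{\sqrt n}.
\end{equation}

\medskip\noindent\emph{The measure must make large corrections.}
Given $(U,J)$, both the rule and the distribution are fixed, so \eqref{eq-hyp} applies. Average it over $(U,J)$, and use \eqref{eq-linear}, \eqref{eq-true}, and \eqref{eq-coin} with $\phi=b_k(\hnu_n)$:
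\[
  \frac\beta{\sqrt n}\ \ge\ \frac12\sum_kE\big[g_k\,(b_k(\hnu_n)-b_k(\nu^U))\big]
  \ \ge\ \frac{\beta_V-2\gamma-o(1)}{\sqrt n}-\frac1\ell\sum_kE|b_k(\hnu_n)| .
\]
Choose $n_0$ so that the $o(1)$ term is at most $\gamma$. Then $\sum_kE|b_k(\hnu_n)|\ge2\gamma\ell/\sqrt n$. On the other hand, $\sum_k|b_k(\nu^U)|\le\gamma\ell/\sqrt n$ by \eqref{eq-ell} and \eqref{eq-b}. Therefore
\[
  E\max_g\big|\hnu_n(A_g)-\nu^U(A_g)\big|=\frac12\sum_kE\big|b_k(\hnu_n)-b_k(\nu^U)\big|\ \ge\ \frac{\gamma\ell}{2\sqrt n}.
\]
So for some $u$ and some constant rule, $E|\heps_n-\eps_n|\ge2^{-V-1}\gamma\ell/\sqrt n$ under $\nu^u$. For $M\ge M_0$, the integer $\ell$ is at least a fixed positive multiple of $M$, which proves the bound. The last assertion holds because $|\heps_n-\eps_n|\le1$.
\end{proof}

The distributions in the proof have bounded, absolutely continuous features, and the decision boundaries lie in finitely many hyperplanes. The example thus meets the regularity assumptions used for bolstering in \cite{GB}. The theorem covers bolstered, posterior-probability and Bayesian measures with any data-driven hyperparameters, provided that these are not tuned separately for each rule.

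\section{Reweighted Resubstitution}

We now construct a measure that attains the order $M/\sqrt n$ for any family of penalized ERM rules of bounded dimension, and for any number of classes. The idea is that most of the bias is produced by the rare samples on which two very different classifiers are nearly tied.

\subsection{The Estimator}

Fix a family $\sF$ and two hyperparameters, $0<\rho\le1/8$ and $L\ge1$. For a rule $\Psi$ with list $\sA$ and a sequence $T$ of $n-1$ points, put $\gap_T(A)=s_T(A)-\min_{\sA}s_T$ and
\[
  \Gamma_\Psi(T)=\min_{A,B\in\sA}\ \max\Big\{\gap_T(A),\ \gap_T(B),\ \rho(n-1)-\sum_{z\in T}(A\sd B)(z)\Big\}.
\]
This quantity is small when two near-minimizers differ on at least about a fraction $\rho$ of $T$. It is analogous to the distance to instability used in differential privacy \cite{DL}. Let $\chi$ equal $1$ on $(-\infty,1]$, equal $0$ on $[1+L,\infty)$, and be linear in between. Set
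\[
  f(T)=\chi\Big(\min_{\Psi\in\sF}\Gamma_\Psi(T)\Big).
\]
Let $f_i$ be the value of $f$ on the sample with $Z_i$ deleted, and let $\bar f=\frac1n\sum_if_i$. The \emph{reweighted empirical measure} is
\begin{equation}\label{eq-measure}
  \hnu_n=\frac1n\sum_{i=1}^n\big(1-f_i+\bar f\,\big)\,\delta_{Z_i}.
\end{equation}
The weights are nonnegative and sum to one.

Each $\Gamma_\Psi$ is symmetric and changes by at most $2$ when one point is replaced. Any two of the deleted samples differ in at most one point, up to order. Hence $|f_i-\bar f|\le2/L$, and for every sample and every event $A$,
\begin{equation}\label{eq-tv}
  |\hnu_n(A)-\nu_n(A)|\le 2/L .
\end{equation}

\subsection{Stability of Penalized Empirical Risk Minimization}

In this subsection we fix $n\ge10$, a distribution $\nu$, and one penalized ERM rule of dimension at most $V$. From here on, $C$ denotes constants that depend only on $V$. Write
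\[
  T=(Z_1,\ldots,Z_{n-1}),\qquad Z=Z_n,\qquad A^-=\Psi(T),\qquad A^+=\Psi(S_n).
\]
Suppose that $A^-\ne A^+$. We have $s_T(A^-)\le s_T(A^+)$ and $s_T(A^+)+A^+(Z)\le s_T(A^-)+A^-(Z)$. One of these inequalities is strict, because ties are always broken in the same order. It follows that $A^+(Z)<A^-(Z)$. In all cases, therefore,
\begin{equation}\label{eq-mono}
  A^-(Z)-A^+(Z)=I(A^-\ne A^+),\qquad \gap_T(A^+)\le1 .
\end{equation}
This monotonicity is familiar from the leave-one-out analysis of ERM \cite{KR,MNPR}.

Let $G_\rho$ be the event that $|\nu_{n-1}-\nu|\le\rho/4$ on all the sets $A$ and $A\sd B$ with $A,B\in\sA$. By \eqref{eq-A1}, $P(G_\rho^c)\le C/(\rho^2n)$. If $A$ and $B$ have gaps at most $n/10$, the bound on the penalties gives $|\nu_{n-1}(A)-\nu_{n-1}(B)|\le0.6\,n/(n-1)\le2/3$. Thus,
\begin{equation}\label{eq-34}
  \text{on }G_{1/8},\qquad \gap_T(A),\,\gap_T(B)\le n/10\ \ \Longrightarrow\ \ |\nu(A)-\nu(B)|\le3/4 .
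\end{equation}

The first lemma says that small changes of the classifier are negligible at the scale $1/\sqrt n$.

\begin{lemma}\label{lem-small}
For every $\eta>0$ there are $\rho\in(0,1/8]$ and $n_1$, depending only on $V$ and $\eta$, such that for $n\ge n_1$,
\[
  P\big(A^-\ne A^+,\ \nu(A^-\sd A^+)\le2\rho\big)\le\eta/\sqrt n .
\]
\end{lemma}

\begin{proof}
The point $Z$ is independent of $A^-$, and $A^+$ is a symmetric function of the sample. So for every fixed map $\kappa:\sA\to\sA$,
\begin{equation}\label{eq-id}
  E\big[(\kappa A^-)(Z)-(\kappa A^+)(Z)\big]=E\big[\nu(\kappa A^-)-\nu_n(\kappa A^+)\big].
\end{equation}
Let $p=P(A^-\ne A^+)$. Take $\kappa$ to be the identity, and use \eqref{eq-mono}, \eqref{eq-34} and \eqref{eq-A1}:
\begin{equation}\label{eq-p}
  p=E[\nu(A^-)-\nu(A^+)]+E[(\nu-\nu_n)(A^+)]\le\tfrac34p+P(G_{1/8}^c)+C/\sqrt n .
\end{equation}
Hence $p\le C/\sqrt n$.

Next fix $0<\tau<1$, and draw an independent auxiliary sample of $m$ points from $\nu$. Call it \emph{good} if any $A,B\in\sA$ that agree on it satisfy $\nu(A\sd B)\le\tau$. By \eqref{eq-A1}, we can choose $m=m(V,\tau)$ so that it is good with probability at least $3/4$. Let $\kappa A$ be the first member of the list that agrees with $A$ on the auxiliary sample.

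Condition on a good auxiliary sample, and put $e(A)=\nu(A)-\nu(\kappa A)$, so that $|e(A)|\le\tau$. The left side of \eqref{eq-id} is at most $P(\kappa A^-\ne\kappa A^+)$. Subtracting \eqref{eq-id} from the equality in \eqref{eq-p}, and then using \eqref{eq-A2}, we obtain
\begin{align*}
  P(A^-\ne A^+,\ \kappa A^-=\kappa A^+)
  &=p-P(\kappa A^-\ne\kappa A^+)\\
  &\le E[e(A^-)-e(A^+)]+E\big[(\nu-\nu_n)(A^+)-(\nu-\nu_n)(\kappa A^+)\big]\\
  &\le 2\tau p+C\sqrt{\frac{\tau\log(3/\tau)}n}+\frac{C\log(3/\tau)}n .
\end{align*}
Choose first $\tau$ and then $n_1$ so that this is at most $\eta/(2\sqrt n)$ for $n\ge n_1$.

Finally, let $\rho=1/(8m)$. Given a training sample with $\nu(A^-\sd A^+)\le2\rho$, the auxiliary sample avoids $A^-\sd A^+$ with probability at least $3/4$. With probability at least $1/2$, it is therefore good and has $\kappa A^-=\kappa A^+$. The claim follows from Fubini's theorem.
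\end{proof}

The second lemma bounds the probability of a near tie between distant classifiers. Caponnetto and Rakhlin \cite{CR} showed, for ERM over Donsker classes, that this probability vanishes when the gaps are $o(\sqrt n)$. We need a bound that is linear in the gap and uniform over penalties and distributions.

\begin{lemma}\label{lem-tie}
For $0<\rho\le1/8$ and $1\le t\le n/10$,
\[
  P\big(\exists\,A,B\in\sA:\ \gap_T(A)\le t,\ \gap_T(B)\le t,\ \nu(A\sd B)\ge\rho/4\big)\le\frac{Ct}{\rho\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $F$ be the intersection of this event with $G_{1/8}$. Since $P(G_{1/8}^c)\le C/n$, it suffices to bound $P(F)$. Draw $k=\lceil1000\,t^2/\rho\rceil$ further independent points $Z_1',\ldots,Z_k'$ from $\nu$, and put
\[
  \xi(A)=\sum_{i=1}^k\big(A(Z_i')-\nu(A)\big),\qquad H=\min_{\sA}s_T-\inf_{\sA}(s_T+\xi).
\]
We bound $EH$ from both sides.

Always $H\ge-\xi(A^-)$, so $E[H\mid T]\ge0$. On $F$, let $A,B$ be the first pair that witnesses the event, in a fixed enumeration of pairs. By \eqref{eq-34} and $|\nu(A)-\nu(B)|\le\nu(A\sd B)$, the conditional variance of $A(Z_1')-B(Z_1')$ is
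\[
  \sigma^2=\nu(A\sd B)-(\nu(A)-\nu(B))^2\ge\nu(A\sd B)/4\ge\rho/16 .
\]
Thus $\sigma\sqrt{2k/\pi}\ge6t$. Since $H\ge-t-\min\{\xi(A),\xi(B)\}$, inequality \eqref{eq-A3} gives, on $F$,
\[
  E[H\mid T]\ \ge\ \tfrac12E\big[|\xi(A)-\xi(B)|\bigm|T\big]-t\ \ge\ 3t-1-t\ \ge\ t .
\]
Therefore $EH\ge tP(F)$.

In the other direction, $s_T+\xi$ is a symmetric function of the pooled sample of $n-1+k$ points, whose empirical measure we denote by $\nu'$. For $\zeta>0$, let $\tilde A$ be the first member of the list at which $s_T+\xi$ is within $\zeta$ of its infimum. Then $H\le\zeta-\xi(\tilde A)$. By symmetry and \eqref{eq-A1},
\[
  -E\,\xi(\tilde A)=k\,E[(\nu-\nu')(\tilde A)]\le Ck/\sqrt n .
\]
Letting $\zeta\to0$ gives $tP(F)\le Ck/\sqrt n$, as required.
\end{proof}

\subsection{Bias and RMS Error}

\begin{theorem}\label{thm-upper}
Let $c\ge2$, $V\ge1$ and $\beta>0$. There are $\rho$ and $K$, depending only on $V$ and $\beta$, with the following property. Let $1\le M\le\sqrt n/K$, and let $\sF$ be any family of at most $M$ penalized ERM rules of dimension at most $V$. Then the measure \eqref{eq-measure}, with $L=2\sqrt n/(KM)$, satisfies
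\[
  \Bias(\hnu_n,\sF)\le\frac\beta{\sqrt n},\qquad
  \RMS(\hnu_n,\sF)\le\frac{2KM}{\sqrt n},\qquad
  \sup_A|\hnu_n(A)-\nu_n(A)|\le\frac{KM}{\sqrt n}.
\]
\end{theorem}

\begin{proof}
Take $\rho$ and $n_1$ from Lemma~\ref{lem-small} with $\eta=\beta/4$. We have $n\ge K^2$, and $2\le L\le\sqrt n$ if $K\ge2$. By taking $K$ large, we may thus assume that $n\ge\max\{n_1,10\}$ and $2L\le\rho(n-1)/2\le n/10$. The third bound is \eqref{eq-tv}. The second follows from it and \eqref{eq-A1}, for large $K$.

For the bias, fix $\Psi\in\sF$ and $\nu$. Since the weights sum to one,
\begin{equation}\label{eq-split}
  \heps_n-\eps_n=\frac1n\sum_{i=1}^n(1-f_i)\big(A^+(Z_i)-\nu(A^+)\big)+\bar f\cdot(\nu_n-\nu)(A^+).
\end{equation}
By symmetry, the first term has mean $E[(1-f(T))(A^+(Z)-\nu(A^+))]$. This would be zero with $A^-$ in place of $A^+$, because $Z$ is independent of $T$. Its absolute value is therefore at most
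\[
  2P\big(f(T)<1,\ A^-\ne A^+\big).
\]
If $f(T)<1$, then $\Gamma_\Psi(T)>1$. Both $A^-$ and $A^+$ have gap at most $1$, so this forces $\nu_{n-1}(A^-\sd A^+)<\rho$. On $G_\rho$, it follows that $\nu(A^-\sd A^+)\le2\rho$. By Lemma~\ref{lem-small}, the first term of \eqref{eq-split} contributes at most $\beta/(2\sqrt n)+C/(\rho^2n)$ to the absolute bias.

If $f(T)>0$, then $\Gamma_{\Psi'}(T)\le2L$ for some $\Psi'\in\sF$. Two members $A,B$ of the list of $\Psi'$ then have gaps at most $2L$ and satisfy $\nu_{n-1}(A\sd B)\ge\rho/2$. On the event $G_\rho$ of that rule, they satisfy $\nu(A\sd B)\ge\rho/4$. Lemma~\ref{lem-tie} and a union bound over $\sF$ give
\[
  E\bar f^{\,2}\le Ef(T)\le M\Big(\frac{CL}{\rho\sqrt n}+\frac C{\rho^2n}\Big)\le\frac C{\rho^2K}.
\]
By the Cauchy--Schwarz inequality and \eqref{eq-A1}, the second term of \eqref{eq-split} contributes at most $C/(\rho\sqrt{Kn})$. Altogether, since $\sqrt n\ge K$,
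\[
  \sqrt n\,\big|E[\heps_n-\eps_n]\big|\le\frac\beta2+\frac C{\rho^2K}+\frac C{\rho\sqrt K},
\]
which is at most $\beta$ for large $K$.
\end{proof}

The two theorems match. To state this, let
\[
  R(n,M)=\sup_{\sF}\ \inf\big\{\RMS(\hnu_n,\sF):\ \Bias(\hnu_n,\sF)\le\beta/\sqrt n\big\}.
\]
The supremum is over families of at most $M$ penalized ERM rules of dimension at most $V$. The infimum is over all generalized empirical measures, and $\inf\emptyset=\infty$.

\begin{corollary}\label{cor-rate}
Let $c=2$, $V\ge1$ and $0<\beta<\beta_V$. There is $K'=K'(V,\beta)$ such that, for all sufficiently large $n$,
\[
  \frac{M}{K'\sqrt n}\le R(n,M)\le\frac{K'M}{\sqrt n}\quad\text{if }1\le M\le\frac{\sqrt n}{K'},
  \qquad R(n,M)=\infty\quad\text{if }M\ge K'\sqrt n .
\]
\end{corollary}

\begin{proof}
Theorems~\ref{thm-lower} and~\ref{thm-upper} give everything except the lower bound for $M<M_0$. For that, use one constant rule. Estimating its error includes estimating a Bernoulli parameter, for which the minimax RMS error has order $1/\sqrt n$.
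\end{proof}

\section{Extensions}

\subsection{Growing Families of Rules}

Letting the bias level vary with $n$ shows how many rules one measure can correct.

\begin{corollary}\label{cor-growth}
Let $c=2$, fix $V\ge1$, and let $M_n$ be positive integers.
\begin{enumerate}
\item[(a)] The following holds if and only if $M_n=o(\sqrt n)$: for every sequence of families $\sF_n$ of at most $M_n$ penalized ERM rules of dimension at most $V$, there are generalized empirical measures with $\Bias(\hnu_n,\sF_n)=o(1/\sqrt n)$ and $\RMS(\hnu_n,\sF_n)\to0$.
\item[(b)] If $M_n/\sqrt n\to\infty$, there are such families for which $\inf_{\hnu_n}\Bias(\hnu_n,\sF_n)$ and $\Bias(\nu_n,\sF_n)$ are both $(1+o(1))\sqrt{V/(2\pi n)}$.
\end{enumerate}
\end{corollary}

\begin{proof}
If $M_n=o(\sqrt n)$, apply Theorem~\ref{thm-upper} with $\beta$ tending to zero so slowly that $K(V,\beta)M_n/\sqrt n\to0$. Otherwise, Theorem~\ref{thm-lower} with $\beta=\beta_V/2$ gives families for which bias $o(1/\sqrt n)$ keeps the RMS error away from zero along a subsequence. This proves (a).

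For (b), apply Theorem~\ref{thm-lower} with $\beta$ tending to $\beta_V$ so slowly that eventually $n\ge n_0$, $M_n\ge M_0$ and $M_n>\sqrt n/a$. Every measure then has bias at least $\beta/\sqrt n$. The matching upper bound is \eqref{eq-plain}.
\end{proof}

The measures constructed in (a) approach $\nu_n$ in total variation, so they satisfy the convergence condition in Theorem~1 of \cite{GB}. For $o(\sqrt n)$ penalized ERM rules of bounded dimension, a suitable measure thus strengthens the asymptotic unbiasedness proved there to a distribution-free bias of $o(1/\sqrt n)$. For the families in (b), plain resubstitution already has asymptotically the smallest worst-case bias.

\subsection{Estimators Not Given by One Measure}

Some estimators that need no retraining do not come from a single probability measure. Semi-bolstering \cite{BD} chooses its kernels after seeing the classifier. The bolstered posterior-probability estimator of \cite{GB} multiplies two set functions, and the product need not be additive. The lower bound holds for these estimators as well, at a smaller bias level.

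\begin{corollary}\label{cor-general}
Let $c=2$ and $0<\beta<1/\sqrt{8\pi}$. Take $a,M_0,n_0$ and $\sF$ from Theorem~\ref{thm-lower}, applied with $V=1$ and bias level $2\beta$, and let $M\ge M_0$ and $n\ge n_0$. Let $\heps_n=\Xi(S_n,\Psi(S_n))$, where $\Xi$ is any measurable $[0,1]$-valued function of the sample and the trained classifier. If $|E[\heps_n-\eps_n]|\le\beta/\sqrt n$ for all $\Psi\in\sF$ and all $\nu$, then $E|\heps_n-\eps_n|\ge aM/(2\sqrt n)$ for some $\Psi\in\sF$ and some $\nu$.
\end{corollary}

\begin{proof}
The events $A_1$ and $A_{-1}$ are complementary, so there is a generalized empirical measure with
\[
  \hnu_n(A_g)=\tfrac12\big(1+\Xi(S_n,A_g)-\Xi(S_n,A_{-g})\big),\qquad g=\pm1 .
\]
Writing $\Delta_g=\Xi(S_n,A_g)-\nu(A_g)$, we have
\[
  \hnu_n(A_g)-\nu(A_g)=\Delta_g-\tfrac12(\Delta_1+\Delta_{-1}).
\]
Both constant rules belong to $\sF$. So the worst-case absolute bias and mean absolute error of $\hnu_n$ over $\sF$ are each at most twice those of $\Xi$. Now apply Theorem~\ref{thm-lower}.
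\end{proof}

\section{Conclusions}

For penalized ERM rules of fixed VC dimension, reducing the worst-case bias of $M$ rules with one generalized empirical measure can multiply the RMS error by a factor of order $M$. A reweighting of the training points attains this order for up to a small multiple of $\sqrt n$ rules. Tuning the measure separately for each rule, as the calibration step of \cite{GB} does, lies outside the lower bound, and the results explain why such tuning can be necessary.

The bounds are worst-case statements, and they do not conflict with the gains observed in \cite{GB} on particular distributions. We have not determined the right dependence on $V$; our constant $a$ is exponentially small in it. The reweighted estimator has to search the near-minimizers of every rule, so it shows what is statistically attainable and is not a fast algorithm. Finally, the upper bound includes unpenalized ERM, but the lower bound uses penalties. We do not know whether the cost remains linear in $M$ without them.

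\section*{Appendix: Background on Empirical Processes}

Let $\sA$ be a countable class of events of VC dimension at most $V$, and let $\sA^*=\sA\cup\{A\sd B:A,B\in\sA\}$. By Sauer's lemma, the VC dimension of $\sA^*$ is bounded in terms of $V$. Let $\nu_N$ be the empirical measure of $N$ i.i.d.\ points from any distribution $\nu$. There is $C=C(V)$ such that \cite[Thms.~2.6.4 and 2.14.1]{vdVW}
\begin{equation}\label{eq-A1}
  E\sup_{A\in\sA^*}|\nu_N(A)-\nu(A)|^2\le C/N .
\end{equation}
For $0<\tau<1$, the local maximal inequality \cite[Cor.~5.1]{CCK}, applied to differences of indicators with envelope $1$ and variance bound $\tau$, gives
\begin{equation}\label{eq-A2}
  E\sup_{\substack{A,B\in\sA\\ \nu(A\sd B)\le\tau}}\big|(\nu_N-\nu)(A)-(\nu_N-\nu)(B)\big|
  \le C\sqrt{\frac{\tau\log(3/\tau)}N}+\frac{C\log(3/\tau)}N .
\end{equation}

Finally, let $X_1,\ldots,X_N$ be i.i.d.\ with variance $\sigma^2>0$. The mean central limit theorem \cite{Gold} bounds the Wasserstein distance between their standardized sum and $N(0,1)$ by $E|X_1-EX_1|^3/(\sigma^3\sqrt N)$. If $|X_1|\le1$, then $E|X_1-EX_1|^3\le2\sigma^2$, and so
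\begin{equation}\label{eq-A3}
  \bigg|\,E\Big|\sum_{i=1}^N(X_i-EX_i)\Big|-\sigma\sqrt{2N/\pi}\,\bigg|\le2 .
\end{equation}
This also holds, trivially, when $\sigma=0$.

\small
\begin{thebibliography}{99}

\bibitem{LP} G.~Lugosi, M.~Pawlak, On the posterior-probability estimate of the error rate of nonparametric classification rules, IEEE Trans.\ Inform.\ Theory 40 (1994) 475--481.

\bibitem{BD} U.~Braga-Neto, E.~Dougherty, Bolstered error estimation, Pattern Recognition 37 (2004) 1267--1281.

\bibitem{DD} L.~Dalton, E.~Dougherty, Bayesian minimum mean-square error estimation for classification error, Part~I, IEEE Trans.\ Signal Process.\ 59 (2011) 115--129.

\bibitem{GB} P.~Ghane, U.~Braga-Neto, Generalized resubstitution for classification error estimation, arXiv:2110.12285 (2021).

\bibitem{DS} H.~Doss, J.~Sethuraman, The price of bias reduction when there is no unbiased estimate, Ann.\ Statist.\ 17 (1989) 440--442.

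\bibitem{HP} K.~Hirano, J.~Porter, Impossibility results for nondifferentiable functionals, Econometrica 80 (2012) 1769--1790.

\bibitem{DSH} A.~Derumigny, J.~Schmidt-Hieber, On lower bounds for the bias-variance trade-off, Ann.\ Statist.\ 51 (2023) 1510--1533.

\bibitem{GNSW} M.~Gastpar, I.~Nachum, J.~Shafer, T.~Weinberger, Fantastic generalization measures are nowhere to be found, arXiv:2309.13658 (2023).

\bibitem{FKRTT} V.~Feldman, S.~Kale, V.~Raman, K.~Talwar, A.~Tewari, A unified framework for probability estimation of data-dependent events, arXiv:2610.41244 (2026).

\bibitem{FKMT} V.~Feldman, S.~Kale, M.~Majid, K.~Talwar, Data-dependent probability estimation via sample amplification, arXiv:2611.28399 (2026).

\bibitem{vdV} A.~van der Vaart, Asymptotic Statistics, Cambridge University Press, 1998.

\bibitem{GS} R.~Gray, T.~Stockham, Dithered quantizers, IEEE Trans.\ Inform.\ Theory 39 (1993) 805--812.

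\bibitem{DL} C.~Dwork, J.~Lei, Differential privacy and robust statistics, in: Proc.\ 41st ACM Symposium on Theory of Computing, 2009, pp.~371--380.

\bibitem{KR} M.~Kearns, D.~Ron, Algorithmic stability and sanity-check bounds for leave-one-out cross-validation, Neural Computation 11 (1999) 1427--1453.

\bibitem{MNPR} S.~Mukherjee, P.~Niyogi, T.~Poggio, R.~Rifkin, Learning theory: stability is sufficient for generalization and necessary and sufficient for consistency of empirical risk minimization, Adv.\ Comput.\ Math.\ 25 (2006) 161--193.

\bibitem{CR} A.~Caponnetto, A.~Rakhlin, Stability properties of empirical risk minimization over Donsker classes, J.\ Mach.\ Learn.\ Res.\ 7 (2006) 2565--2583.

\bibitem{vdVW} A.~van der Vaart, J.~Wellner, Weak Convergence and Empirical Processes, Springer, 1996.

\bibitem{CCK} V.~Chernozhukov, D.~Chetverikov, K.~Kato, Gaussian approximation of suprema of empirical processes, Ann.\ Statist.\ 42 (2014) 1564--1597.

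\bibitem{Gold} L.~Goldstein, Bounds on the constant in the mean central limit theorem, Ann.\ Probab.\ 38 (2010) 1672--1689.

\end{thebibliography}

\end{document}
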